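# サンプル分布を仮定しない文脈自由言語の生成器の学習

Claude

*Autonomous unpublished manuscript*

# Learning almost uniform generators of context-free languages with membership queries and no sample distribution

**あらまし**　未知の文脈自由言語に属する長さ $n$ の語を生成する問題を考える．正例はどのような順序で与えられてもよく，学習者と生成器はともに所属性質問を用いることができる．生成器は言語に属さない語を出力しない．次の正例にほぼ一様確率以上の確率を与え損なう回数が高い確率で多項式で抑えられる，多項式時間学習アルゴリズムを示す．

**Abstract**　Let $L$ be the set of words of length $n$ in an unknown context-free language, whose grammar may be ambiguous. We learn a generator for $L$, that is, a randomized program which may ask membership queries and never outputs a word outside $L$. The learner uses membership queries, a bound on the grammar size, and positive examples chosen by an adversary. It runs in polynomial time. With high probability, only polynomially many examples have probability below $(1-\varepsilon)/|L|$ under the generator held when they arrive. Hence polynomially many positive counterexamples give a generator which is almost uniform at every word of $L$, together with an approximation of $|L|$. A representative sample cannot replace the counterexamples.

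## 1 Introduction

Simple deterministic languages can be learned from membership queries and a sample in which every rule occurs [16]. Random examples contain such a sample if no rule is too rare. Tajima and Kotani [15] observed that giving the minimum rule probability to the learner ties the learner to the distribution, and they replaced this information by a restriction on the distribution. We ask what can be learned when both the restriction on the examples and the determinism of the grammar are removed.

We cannot expect to predict membership, since this is cryptographically hard for context-free grammars even with membership queries [2]. However, one important use of a learned grammar is to generate test inputs for a parser [4]. There the parser remains available as a membership oracle. The difficulty is to reach all parts of a language which may be exponentially sparse.

We show that this task is learnable for every context-free language, at each given length and with no distribution at all. Our learner keeps a generator which may call the membership oracle. An adversary may inspect the generator and then present any word of $L$. With high probability, the adversary presents a word of probability below $(1-\varepsilon)/|L|$ only polynomially many times (Theorem 14). Thus a teacher who supplies such words leads the learner to a guarantee for every word, including words which use exponentially rare rules (Corollary 15).

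When the grammar is given, almost uniform generation in polynomial time is due to Arenas et al. [3] for nondeterministic automata and to Meel and de Colnet [14] for context-free grammars; see also [17]. Those algorithms test membership in the languages of individual states or nonterminals, which our learner cannot do.

For an unknown target, De, Diakonikolas and Servedio [5] learn samplers from uniform positive examples, in quasi-polynomial time for DNF formulas; see also [9]. Hanneke et al. [7] use examples from an arbitrary distribution and validity queries. Their generator needs no oracle, but their general algorithm assumes an optimization oracle. Generation from adversarial examples was introduced by Kleinberg and Mullainathan [10], in the limit and without a bound on time.

Our proof borrows three ideas.

- Substrings are tested in contexts taken from positive words, as in Ishizaka [8].
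- An entropy bound makes a walk locally stationary even if it mixes slowly, as in Liu et al. [13].
- Samples are reused from the bottom up along canonical trees, as in [14].

We add a locally checked flow condition, which allows this reuse without a grammar, and a family of counters which bounds the number of updates.

## 2 Preliminaries

Fix an alphabet $\Sigma$ with $|\Sigma|\ge2$ and a length $n\ge2$, and write $[n]=\{1,\dots,n\}$. For $w\in\Sigma^n$ and $I\subseteq[n]$, let $w_I\in\Sigma^I$ be the restriction of $w$ to $I$. The restriction $w^I$ to $[n]\setminus I$ is a *context*. Filling a context $c$ with $x\in\Sigma^I$ gives the word $c[x]$. Strings $x,y$ on disjoint sets of positions combine into a string $xy$.

**Definition 1**　Let $\mathcal I$ be a family of nonempty subsets of $[n]$, called *regions*, which contains $[n]$ and all singletons. An *$\mathcal I$-grammar of size $s$* has at most $s$ nonterminals. Each nonterminal $A$ has a region $I_A$ and a set $L(A)\subseteq\Sigma^{I_A}$.

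- If $|I_A|=1$, then $L(A)$ is any set of letters.
- Otherwise $L(A)$ is the union of $L(A_1)\times L(A_2)$ over the rules $A\to A_1A_2$. In each rule, $I_{A_1}$ and $I_{A_2}$ partition $I_A$.

The start symbol has region $[n]$, and its set is the target $L$. □

For a context-free grammar (CFG) in Chomsky normal form with $g$ nonterminals, take the intervals as regions and attach an interval to each nonterminal. This describes the words of length $n$, with $|\mathcal I|\le n^2$ and $s=gn^2$.

Every $w\in L$ has a parse tree. If $A\to A_1A_2$ is used in it, then

$$w^{I_A}[x]\in L\quad\text{for all }x\in L(A_1)\times L(A_2).\tag{1}$$

A *membership query* asks whether a word of $\Sigma^n$ is in $L$. The learner knows $\Sigma,n,\mathcal I$ and $s$, and we assume $L\neq\emptyset$. Algorithms may toss coins of rational bias.

**Definition 2**　A *generator* is a randomized program with access to membership queries whose output is a word of $L$ or the failure symbol $\bot$. We write $Q(w)$ for the probability that it outputs $w$. It *$\varepsilon$-misses* $w\in L$ if $Q(w)<(1-\varepsilon)/|L|$. □

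No generator can exceed $1/|L|$ at every word, so this benchmark cannot be raised. We count misses as mistakes are counted in on-line learning [12].

## 3 Known algorithms and a representative sample

A finite subset of a language is a *representative sample* for a grammar if each rule is used in some derivation of one of its words. We recall two results for comparison. Neither is used in our proofs.

**Theorem 3 (Tajima et al. [16])**　A simple deterministic language can be identified exactly, in polynomial time, from a representative sample and membership queries. □

**Theorem 4 (Meel and de Colnet [14])**　Given a CFG, $n$ in unary and $\varepsilon$, its words of length $n$ can be counted and sampled uniformly, up to factors $1\pm\varepsilon$, in randomized time polynomial in the input size and $1/\varepsilon$. □

One may hope to obtain the conclusion of Theorem 4 from the information in Theorem 3. The following adaptation of a construction in [7] shows that this is impossible.

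**Proposition 5**　There are right-linear grammars of size $O(n^2)$, with a common representative sample of polynomial size, which have the following property. For any learner given this sample, if the learner and its generator ask polynomially many membership queries, then for some target the output is at total variation distance $1-o(1)$ from the uniform distribution on $L$.

**Proof :**　Let $10$ divide $n$, and let $B$ be the set of words in $\{0,1\}^n$ with at most $n/10$ ones. For $U\subseteq[n]$ with $|U|=n/2$, let $L_U$ be the union of $B$ and the set of words whose ones all lie in $U$.

Generate $B$ with one nonterminal for each position and count, and the second set with one nonterminal for each position. Polynomially many words of $B$ use all rules of the first part. The words with at most one $1$ use all rules of the second part. Together they form a representative sample independent of $U$.

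Choose $U$ at random. A fixed word outside $B$ lies in $L_U$ with probability at most $2^{-n/10}$. Compare the run with one whose oracle answers according to $B$. With $j$ queries in total, the output lies in $L_U\setminus B$ with probability at most $(j+1)2^{-n/10}$. On the other hand, $|B|\le2^{0.47n}$ and $|L_U|\ge2^{n/2}$. □

Under the uniform distribution on this sample, every rule has inverse polynomial occurring probability. So a lower bound on the rule probabilities does not suffice either.

## 4 The hypothesis generator

Let $0<\varepsilon\le1/4$. We make no attempt to optimize the following parameters:

$$\Lambda=\max\{1000,\ s,\ |\mathcal I|,\ 4n|\Sigma|,\ \lceil1/\varepsilon\rceil\},\qquad R=\Lambda^{16},\qquad \alpha=\Lambda^{-8},\qquad b=\frac{4R}{\alpha},$$

$$\theta=\frac{\alpha^2}{2b^2},\qquad \tau=\frac{\alpha}{\Lambda^5},\qquad \eta=\frac{\theta\tau}{4},\qquad T=\frac{\Lambda^5}{\eta^2},\qquad K=\frac{4}{\alpha^2\theta}.$$

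Note that $n\le\Lambda/8$ and $|\Sigma|^n\le2^{\Lambda/4}$.

A *type* is a pair $v=(I_v,t_v)$ of a region and a *level* $t_v\in\{0,\dots,\Lambda-1\}$. A singleton region has only level $0$, and its type is a *leaf*.

A *block* $u$ is either a leaf, or a pair $\{v_1,v_2\}$ of types whose regions are disjoint and have a region as their union. Its region is denoted by $I_u$.

A *join at $v$* is a pair $e=(v,u)$ with $I_v=I_u$. If $u=\{v_1,v_2\}$, then $v_1,v_2$ are the *children* of $e$, and $e$ is *above* each of them. There are at most $\Lambda^2$ types, $\Lambda^4$ blocks and $\Lambda^5$ joins.

### 4.1 Flows

A sampler for a region could call samplers for its two parts and reject bad combinations. The cost would then be multiplied at every level. The next definition avoids this.

Fix a non-leaf type $z$. Consider $z$, the types whose regions are proper subsets of $I_z$, and the joins at these types. Given functions $\kappa_e\ge0$ on $\Sigma^{I_v}$ for the joins $e$ at $v$, put

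$$\kappa_v=\sum_{e\text{ at }v}\kappa_e,\qquad \mathrm{Dem}_v(x)=\sum_{e\text{ above }v}\ \sum_y\kappa_e(xy).$$

Here $y$ ranges over strings on the region of the other child. We regard $\kappa_v(x)$ as the supply of $x$ and $\mathrm{Dem}_v(x)$ as the demand for it.

**Definition 6**　These functions, together with sets $Y_v\subseteq\{x:\kappa_v(x)>0\}$ where $Y_z=\{x:\kappa_z(x)>0\}$, form a *flow for $z$* if the following hold.

- (F0) $\sum_x\kappa_v(x)\le2$ for every $v$.
- (F1) $\kappa_e(x_1x_2)\le K\kappa_{v_1}(x_1)\kappa_{v_2}(x_2)$ whenever $e$ has children $v_1,v_2$ and $x_i\in Y_{v_i}$.
- (F2) $\mathrm{Dem}_v(x)\le(1+1/n)\kappa_v(x)$ whenever $v\ne z$ and $x\in Y_v$. □

For a join $e$ at $v$ with children $v_1,v_2$, let

$$r_e(x_1x_2)=\frac{\kappa_e(x_1x_2)}{\kappa_{v_1}(x_1)\kappa_{v_2}(x_2)}$$

if $x_1x_2\in Y_v$ and both $x_i\in Y_{v_i}$, and let $r_e=0$ otherwise. At a leaf, let $\mu_v$ be $\kappa_v$ on $Y_v$ and $0$ elsewhere. At other types put

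$$\mu_v(x)=\sum_{e\text{ at }v}r_e(x)\,\mu_{v_1}(x_{I_{v_1}})\,\mu_{v_2}(x_{I_{v_2}}).\tag{2}$$

By induction $\mu_v\le\kappa_v$. The *value* of the flow is $q_z=\mu_z$.

**Lemma 7**　$\displaystyle\sum_x\bigl(\kappa_z(x)-q_z(x)\bigr)\le3\sum_{v\ne z}\sum_{x\notin Y_v}\mathrm{Dem}_v(x)$.

**Proof :**　Start with mass $\kappa_z(x)$ at each pair $(z,x)$. At a non-leaf pair $(v,x)$ with $x\in Y_v$, choose $e$ with probability $\kappa_e(x)/\kappa_v(x)$ and continue independently at both children. A branch fails and stops when it reaches a pair with $x\notin Y_v$. By (2), the left side is the mass of the runs with a failure.

Let $\varphi_v(x)$ be the mass which visits $(v,x)$. Suppose $\varphi_{v'}\le(1+1/n)^{|I_z|-|I_{v'}|}\kappa_{v'}$ on $Y_{v'}$ for all types $v'$ with larger regions than $v$. Summing over the joins above $v$ gives

$$\varphi_v(x)\le(1+1/n)^{|I_z|-|I_v|-1}\,\mathrm{Dem}_v(x).$$

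By (F2), the supposition holds for $v$ too. Hence $\varphi_v\le3\,\mathrm{Dem}_v$ for all $v\neq z$, and a union bound proves the lemma. □

An *ideal call* to a flow returns $x$ with probability $q_z(x)/4$, and returns $\bot$ otherwise.

**Lemma 8**　Let $0<\beta<1$. There is a procedure whose probability of each outcome, including $\bot$, is within a factor $1\pm\beta$ of that of an ideal call. It uses $\mathrm{poly}(\Lambda,1/\beta)$ steps, evaluations of the $\kappa_e$ and membership tests for the $Y_v$.

**Proof :**　Take an integer $N\ge\max\{72n^3K\Lambda,\ 4\Lambda^2/\beta\}$. We create *particles*, each with a type and a label, in order of increasing region size.

- For a leaf $v$ and each $x\in Y_v$, make $2N$ trials. Each creates a particle labelled $x$ with probability $\kappa_v(x)/2$.
- For a join $e$ at a non-leaf $v$, take every pair of particles of its two child types, with labels $x_1,x_2$. Create from it a particle of type $v$ labelled $x_1x_2$ with probability $r_e(x_1x_2)/N$.

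Return $\bot$ as soon as there are more than $N^2$ particles in total, or more than $4N$ of type $z$. Otherwise choose an index uniformly from $1,\dots,4N$. Return the label of that particle of type $z$ if it exists, and $\bot$ if not.

We analyse the process without the two cutoffs. Give every possible particle its own independent coin. A particle is present iff its coin and the coins of all particles from which it is built succeed. Particles on disjoint regions depend on disjoint sets of coins. So the expected number of particles of type $v$ labelled $x$ is $N\mu_v(x)$.

Fix a possible particle $\xi$ of type $z$ which has positive probability. Conditioning on its presence forces at most $2n$ coins to succeed and leaves the others independent. This only adds particles. Write the new expectations as $N(\mu_v+h_v)$ with $h\ge0$. Then $h\le\mathcal Lh+g$, where

$$(\mathcal Lh)_v=\sum_{e\text{ at }v}r_e\,(h_{v_1}\mu_{v_2}+\mu_{v_1}h_{v_2}),\qquad g_v=\sum_{e\text{ at }v}r_e\,h_{v_1}h_{v_2}+\frac{\iota_v}{N}.$$

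The sums are empty at leaves. The function $\iota$ counts the forced particles and has total mass at most $2n$.

By (F2) and $\mu\le\kappa$, the operator $\mathcal L$ multiplies the total mass of a nonnegative function by at most $1+1/n$. It moves mass to strictly larger regions, so $h\le\sum_{i<n}\mathcal L^ig$.

Let $a_j$ be the mass of $h$ on regions of size at most $j$, with $a_0=0$. We have $r_e\le K$, and each block belongs to at most $\Lambda$ joins. Therefore

$$a_j\le3n\left(K\Lambda a_{j-1}^2+2n/N\right).$$

By induction and the choice of $N$, we get $a_j\le12n^2/N$. Thus forcing $\xi$ adds at most $12n^2$ particles in expectation.

Let $X$ be the number of particles of type $z$. Then $\mathbb EX\le2N$, and

$$\mathrm{Var}\,X=\sum_\xi\Pr[\xi]\bigl(\mathbb E[X\mid\xi]-\mathbb EX\bigr)\le24n^2N.$$

So $\Pr[X>3N]\le24n^2/N$. Applying Markov's inequality to the added particles gives $\Pr[X>4N\mid\xi]\le36n^2/N$. Given $\xi$, the total number of particles exceeds $N^2$ with probability at most $(2N\Lambda^2+12n^2)/N^2$.

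Hence, given any $\xi$, a cutoff applies with probability at most $4\Lambda^2/N\le\beta$. Summing over the $\xi$ labelled $x$ shows that $x$ is returned with probability between $(1-\beta)q_z(x)/4$ and $q_z(x)/4$. The probability of $\bot$ grows by at most $\beta/2$, and its ideal value is at least $1/2$. □

Until the proof of Theorem 14, all calls are taken to be ideal.

### 4.2 The library and the walk

The learner makes at most $R$ updates. Update $i$ stores one flow, with value $q_z^{(i)}$, for every non-leaf type $z$. The *library* consists of the sets

$$C_z=\{x:\ q_z^{(i)}(x)\ge\alpha2^{-t_z}\text{ for some update }i\text{ made so far}\},$$

and $C_v=\Sigma$ for each leaf $v$. These sets only grow. Put $\lambda_v=2^{-t_v}/b$. By (F0), $\lambda_v|C_v|\le1$.

A *draw from $C_v$* returns each element with probability $\lambda_v$, and $\bot$ otherwise. This is immediate for a leaf. For another type, choose $i$ uniformly from $1,\dots,R$ and call the flow of update $i$, if it exists. If it returns $x$, and $i$ is the first update which put $x$ into $C_v$, keep $x$ with probability $\alpha2^{-t_v}/q_v^{(i)}(x)$.

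For a leaf block $u=v$, put $S_u=C_v$ and $\lambda_u=\lambda_v$. For $u=\{v_1,v_2\}$, put $S_u=C_{v_1}\times C_{v_2}$ and $\lambda_u=\lambda_{v_1}\lambda_{v_2}$. In both cases we can draw each element of $S_u$ with probability $\lambda_u$. For a context $c$ of $I_u$, define

$$\mathrm{Cell}_u(c)=\{c[x]:x\in S_u\}\cap L,\qquad p_u(c)=\lambda_u\,|\mathrm{Cell}_u(c)|.$$

The move $P_u$ acts on $w\in L$ as follows. If $w_{I_u}\in S_u$, draw $y$ from $S_u$, and go to $w^{I_u}[y]$ if $y\ne\bot$ and this word is in $L$. In all other cases stay at $w$.

The matrix $P_u$ is symmetric. Let $P$ be the average of all $P_u$, and let $\bar P=\frac1T\sum_{j=0}^{T-1}P^j$. We write $\nu_w=\bar P(w,\cdot)$.

For a distribution $\nu$ on $L$, let $\bar\nu_u(c)$ be its mean value on $\mathrm{Cell}_u(c)$, or $0$ if the cell is empty. On this cell, $\nu P_u=(1-p_u(c))\nu+p_u(c)\bar\nu_u(c)$. Therefore

$$\Delta_u(\nu):=\|\nu P_u-\nu\|_1=\sum_cp_u(c)\sum_{w'\in\mathrm{Cell}_u(c)}|\nu(w')-\bar\nu_u(c)|.\tag{3}$$

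The next lemma says that the walk turns any single example into a distribution which is nearly constant on large cells.

**Lemma 9**　$\Delta_u(\nu_w)\le\eta$ for every $w\in L$ and every block $u$.

**Proof :**　Let $\nu$ be any distribution on $L$. Let $\omega_c$ be its mass on $\mathrm{Cell}_u(c)$, and let $d_c$ be the $\ell_1$ distance between its conditional distribution there and the uniform one. By concavity and Pinsker's inequality [6], $P_u$ raises the entropy, in nats, by at least $\frac12\sum_cp_u(c)\omega_cd_c^2$. By the Cauchy–Schwarz inequality this is at least $\Delta_u(\nu)^2/2$.

By concavity again, $P$ raises the entropy by at least $\Delta_u(\nu)^2/(2\Lambda^4)$. The entropy never exceeds $\Lambda/4$, so

$$\sum_{j<T}\Delta_u\bigl(P^j(w,\cdot)\bigr)^2\le\Lambda^5.$$

Since $\Delta_u$ is convex, $\Delta_u(\nu_w)\le\sqrt{\Lambda^5/T}=\eta$. □

### 4.3 The core

The construction below ensures that $C_{([n],t)}\subseteq L$. After each update the learner estimates $\lambda_v|C_v|$ for all $v=([n],t)$ by the frequency of successful draws. Let $t^*$ be the largest level whose estimate is at least $\theta$. The *core* is

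$$H=\bigcup_{t\le t^*}C_{([n],t)}.$$

It is empty at the start, and also if there is no such level.

To draw from $H$, choose a level $t$ uniformly. If $t\le t^*$, draw $x$ from $C_{([n],t)}$. Keep it with probability $2^{t-t^*}$, provided that $t$ is the least level containing it. Each word of $H$ is obtained with probability $2^{-t^*}/(b\Lambda)$. If the estimates have error at most $\eta$, such a draw succeeds with probability at least $\theta/(2\Lambda)$.

**The generator** repeats this draw until it succeeds, at most $\lceil(2\Lambda/\theta)\ln(8/\varepsilon)\rceil$ times. It then applies $\bar P$ and outputs the result. It outputs $\bot$ if $H=\emptyset$ or no draw succeeds.

Put $\gamma(w)=\nu_w(H)$. By the symmetry of $\bar P$,

$$\Pr[\text{output}=w\mid\text{some draw succeeds}]=\frac{\gamma(w)}{|H|},\qquad\sum_{w\in L}\gamma(w)=|H|.\tag{4}$$

## 5 A setting without a sample distribution

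The learning algorithm is shown in Fig. 1.

```
Algorithm1
INPUT  : Σ, n, the regions, s, ε, δ, k, and words w_1, ..., w_k of L, one by one;
OUTPUT : a generator before each word;
begin
    C_v := Σ for leaves;  C_v := ∅ for the other types;  H := ∅;
    for i := 1 to k do
        output the generator of the current library and core;
        receive w_i;
        estimate γ(w_i) by M walks from w_i;
        if (the estimate < 1 − ε/2 and fewer than R updates were made) then
            run Update(w_i);
            recompute the core H;
end.
```

Figure 1: The learning algorithm for an arbitrary sequence of positive examples

Every estimate is an average over $M$ fresh independent samples of a function with values in some range $[0,a]$. The function is fixed before these samples are taken, and $\bot$ contributes $0$. The samples are stored, so an estimate which has an argument can later be evaluated at any argument.

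A run is *accurate* if every estimate, at every argument, is within $\eta a$ of its expectation. We choose $M$ in the proof of Theorem 14.

The procedure Update$(w_0)$ uses $\nu=\nu_{w_0}$. All library sets in it are those held before the update.

1. For each block $u$, let $\hat p_u(c)$ be the fraction of $M$ draws $y$ from $S_u$ with $c[y]\in L$. The block is *open* in $w$ if $w\in L$ and $\hat p_u(w^{I_u})\ge\theta$.

2. Let $E$ be a set of words in which $u$ is open. Take words $c_1[x_1],\dots,c_M[x_M]$ from $\nu$, cut at $I_u$, and define
$$\mathrm{Est}_u(E;x)=\frac1M\sum_{j:\ x_j\in S_u,\ c_j[x]\in E}\frac{\lambda_u}{\hat p_u(c_j)}.$$
Each term is at most $\lambda_u/\theta$. The truth values of $x_j\in S_u$ are stored. Let $f_u(x)$ be this estimate for the set of all words in which $u$ is open.

3. A leaf is *good* in $w$ if its block is open in $w$. Another type $v$ is good in $w$ if there is a join $(v,u)$ such that $u$ is open in $w$, both children are good in $w$, and $f_u(w_{I_v})\ge2^{-t_v}$.

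   Choosing the first such join in a fixed order, recursively, gives a tree $\mathcal T_v(w)$. At a leaf we use its only join. A good type $v$ is *ready* in $w$ if $w_{I_{v'}}\in C_{v'}$ for every type $v'\ne v$ in $\mathcal T_v(w)$.

4. For each non-leaf type $z$, construct a flow as follows. For a join $e=(v,u)$, let
$$E_e=\{w:\ z\text{ is good in }w,\ e\text{ is used in }\mathcal T_z(w),\ v\text{ is ready in }w\},$$
and put $\kappa_e=\mathrm{Est}_u(E_e;\cdot)$. Readiness implies that $\kappa_e$ vanishes outside $S_u$.

   For each join $e$ above $v$, with other child $v'$, average $\kappa_e(xy)/\lambda_{v'}$ over $M$ draws $y$ from $C_{v'}$. These terms are at most $\lambda_v/\theta$. Let $\widehat{\mathrm{Dem}}_v(x)$ be the sum of the averages. Put $Y_z=\{x:\kappa_z(x)>0\}$, and for $v\ne z$ put
$$Y_v=\{x\in C_v:\ \widehat{\mathrm{Dem}}_v(x)+\alpha\lambda_v\le(1+1/n)\kappa_v(x)\}.$$

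5. Store all these flows. This adds $C'_z=\{x:q_z(x)\ge\alpha2^{-t_z}\}$ to each $C_z$.

Since $E_e\subseteq L$, a set $C'_z$ with $I_z=[n]$ is contained in $L$. Thus the generator never outputs a word outside $L$, even in an inaccurate run.

We keep "good" and "ready" apart for the sake of the running time. Goodness is tested on newly assembled words, but it does not consult the library. Readiness consults the library, but only on parts of strings already at hand.

**Lemma 10**　The stored functions $\kappa_e$ and $q_z$, and membership in the sets $Y_v$, $C_v$ and $H$, can be evaluated in time $\mathrm{poly}(\Lambda,M)$ with membership queries.

**Proof :**　The functions $\hat p_u$ and $f_u$ need only stored data and membership queries. Hence the good types and their trees in any word can be computed by dynamic programming.

The *table* of a string $x$ records, for each update and each type $v$ whose region lies within that of $x$, whether $x_{I_v}\in C_v$ after that update. The table of each stored draw $y$ is computed and stored when $y$ is drawn.

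We compute the table of $x$ one update at a time. By (2), the entries for update $i$ need its functions $\kappa_e$ and sets $Y_v$ only at restrictions $x'$ of $x$.

- To evaluate $\kappa_e(x')$, compute the trees in each $c_j[x']$ and test readiness. This reads only entries of the table of $x$ for earlier updates.
- To evaluate $\widehat{\mathrm{Dem}}_v(x')$, we need $\kappa_e(x'y)$. If $e$ is used in a tree, every type below it lies within the region of $x'$ or within that of $y$. So readiness again reads only earlier entries, from the tables of $x$ and $y$.

Thus each update adds a fixed polynomial to the cost. All numbers are rationals of polynomial length, because (2) is multilinear in polynomially many ratios $r_e$. □

In the next three lemmas the run is accurate up to the end of the update under consideration. We write $\nu(E;x)=\nu\{w\in E:w_I=x\}$, where $I$ is the region of $x$.

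**Lemma 11**　Each estimate $\mathrm{Est}_u(E;\cdot)$ used in the update satisfies
$$\sum_{x\in S_u}|\mathrm{Est}_u(E;x)-\nu(E;x)|\le\tau.$$

**Proof :**　For $x\in S_u$, the expectation of the estimate is

$$\sum_{c:\ c[x]\in E}\bar\nu_u(c)\,\frac{p_u(c)}{\hat p_u(c)}.$$

The sampling errors sum to at most $|S_u|\eta\lambda_u/\theta\le\eta/\theta$. Every context in the sum has $\hat p_u(c)\ge\theta$, and so $p_u(c)\ge\theta/2$. Replacing $p_u/\hat p_u$ by $1$ costs at most $\eta/\theta$ in total. By (3) and Lemma 9, replacing $\bar\nu_u(c)$ by $\nu(c[x])$ costs at most $2\eta/\theta$. The three errors sum to $4\eta/\theta=\tau$. □

**Lemma 12**　Step 4 produces a flow for every non-leaf $z$, and
$$\nu\{w:\ z\text{ is ready in }w,\ w_{I_z}\notin C'_z\}\le3\alpha\Lambda^4.$$

**Proof :**　Put $\nu_e=\nu(E_e;\cdot)$ and $\nu_v=\sum_{e\text{ at }v}\nu_e$. By Lemma 11,

$$\sum_e\|\kappa_e-\nu_e\|_1\le\Lambda^5\tau=\alpha.\tag{5}$$

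A type occurs at most once in a tree. Hence the sets $E_e$ for the joins at $v$ are disjoint, and (5) gives (F0).

Accuracy gives $|\widehat{\mathrm{Dem}}_v-\mathrm{Dem}_v|\le\Lambda^5\eta\lambda_v/\theta\le\alpha\lambda_v$, which proves (F2). For $v\neq z$ we have $\kappa_v\ge\alpha\lambda_v/2$ on $Y_v$. Together with $\kappa_e\le\lambda_{v_1}\lambda_{v_2}/\theta$, this proves (F1).

Next we bound the mass lost outside the sets $Y_v$. The sets $E_e$ for the joins above $v$ are also disjoint. In each of their words, $v$ occurs in $\mathcal T_z(w)$ and is ready. Therefore $\sum_{e\text{ above }v}\sum_y\nu_e(xy)\le\nu_v(x)$, and (5) gives

$$\sum_x(\mathrm{Dem}_v(x)-\kappa_v(x))^+\le\alpha.$$

If $x\in C_v\setminus Y_v$, then

$$\kappa_v(x)/n\le(\mathrm{Dem}_v(x)-\kappa_v(x))^++2\alpha\lambda_v.$$

So the $\kappa_v$-mass of $C_v\setminus Y_v$ is at most $3n\alpha$. Since $\mathrm{Dem}_v$ vanishes outside $C_v$, its mass outside $Y_v$ is at most $(3n+1)\alpha$. Lemma 7 and (5) now give

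$$\|q_z-\nu_z\|_1\le3\Lambda^2(3n+1)\alpha+\alpha\le2\alpha\Lambda^3.$$

Here $\nu_z(x)$ is the probability that $z$ is ready and $w_{I_z}=x$. If it is positive, then $x\in S_u$ and $f_u(x)\ge2^{-t_z}$ for some block $u$. By Lemma 11, $\sum_{x\in S_u}f_u(x)\le2$. So at most $2\Lambda^42^{t_z}$ strings have $\nu_z(x)>0$. Those outside $C'_z$ have total $q_z$-mass at most $2\alpha\Lambda^4$, and hence total $\nu_z$-mass at most $3\alpha\Lambda^4$. □

So far the target grammar has not been used. We use it now to measure progress, in the analysis only.

Consider a tuple $\rho=(A_1,v_1,A_2,v_2,v')$. Here $u=\{v_1,v_2\}$ is a block, $A_i$ is a nonterminal with region $I_{v_i}$, and $v'$ is a type with $I_{v'}\subseteq I_u$. A nonterminal determines its region, so there are at most $\Lambda^6$ tuples. Define

$$X_\rho=(L(A_1)\cap C_{v_1})\times(L(A_2)\cap C_{v_2}),\qquad \Phi_\rho=|\{x\in X_\rho:\ x_{I_{v'}}\in C_{v'}\}|.$$

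The counters $\Phi_\rho$ never decrease. The type $v'$ need not correspond to a node of any parse tree, so these counters also account for what the learner stores on other regions.

**Lemma 13**　If $\gamma(w_0)<1-\varepsilon/4$, then Update$(w_0)$ increases some $\Phi_\rho$ by at least $\max\{1,\ \Phi_\rho/(2\Lambda^8)\}$.

**Proof :**　All library sets below are taken before the update. For $A$ and $v$ with the same region, call $(A,v)$ *dense* if $|L(A)\cap C_v|\ge\alpha2^{t_v}$. For a non-leaf block $u$, let $v(u,x)$ be the type $(I_u,t)$ with the least level $t$ such that $f_u(x)\ge2^{-t}$, if there is one.

*Exceptional words.* Call $w$ *exceptional* in the following cases.

- (a) Some non-leaf $z$ is ready in $w$, and $w_{I_z}\notin C'_z$.
- (b) Some non-leaf block $u$ is open in $w$, $x=w_{I_u}\in S_u$, and $v(u,x)$ does not exist.
- (c) Some non-leaf block $u$ is open in $w$, $x=w_{I_u}\in S_u$, and $x\in L(A)\cap C_v$ for $v=v(u,x)$ and some $A$ such that $(A,v)$ is not dense.

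Case (a) has $\nu$-probability at most $3\alpha\Lambda^6$ by Lemma 12. Case (b) has probability at most $\Lambda^4(\tau+|\Sigma|^n2^{1-\Lambda})\le\alpha\Lambda^6$ by Lemma 11.

In case (c), fix $u$, $A$ and the level $t$. Fewer than $\alpha2^t$ strings are involved, and each has $\min\{1,f_u(x)\}\le2^{1-t}$. By Lemma 11 they contribute at most $2\alpha+\tau$. So case (c) has probability at most $3\alpha\Lambda^6$.

The total is at most $7\Lambda^{-2}$. Since $\nu(L\setminus H)>\varepsilon/4\ge1/(4\Lambda)$, the non-exceptional words outside $H$ have probability at least $\Lambda^{-2}$.

*A new library entry for each such word.* Take such a word $w$ and one of its parse trees. Call a node $A$ *settled* if some type $v$ with region $I_A$ is good in $w$, has $w_{I_A}\in C_v$, and makes $(A,v)$ dense.

Every leaf is settled, because its block has $p_u\ge1/b\ge2\theta$ at the context of $w$. The root is not settled. Otherwise its type would have $\lambda_v|C_v|\ge\alpha/b\ge2\theta$, so that $t_v\le t^*$ and $w\in H$.

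Hence the tree uses a rule $A\to A_1A_2$ where $A$ is not settled and both children are settled, say by $v_1,v_2$. Put

$$u=\{v_1,v_2\},\qquad x=w_{I_A},\qquad c=w^{I_A},\qquad X=(L(A_1)\cap C_{v_1})\times(L(A_2)\cap C_{v_2}).$$

Then $x\in X\subseteq S_u$, and $c[X]\subseteq L$ by (1). By density,

$$\lambda_u|X|\ge\alpha^2/b^2=2\theta.\tag{6}$$

So $u$ is open in $w$. Since (b) does not hold, $v=v(u,x)$ exists, and it is good in $w$.

If $x\in C_v$, then $(A,v)$ is dense because (c) does not hold, and $A$ would be settled. Thus $x\notin C_v$. Choose a lowest type $v'$ in $\mathcal T_v(w)$ with $w_{I_{v'}}\notin C_{v'}$. It is ready and is not a leaf. Since (a) does not hold, $w_{I_{v'}}\in C'_{v'}\setminus C_{v'}$.

*Counting the new entries.* We have assigned a tuple $\rho$ to each of these words. Some $\rho$ is assigned to words of total probability at least $\Lambda^{-8}$. For this tuple and its block $u$, let

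$$Z=\{x\in X_\rho:\ x_{I_{v'}}\in C'_{v'}\setminus C_{v'}\},\qquad \Gamma=\{c:\ c[X_\rho]\subseteq L\},\qquad W=\sum_{c\in\Gamma}\bar\nu_u(c).$$

The words $c[x]$ with $c\in\Gamma$ and $x\in Z$ have probability at least $\Lambda^{-8}$. By (6), $p_u(c)\ge2\theta$ on $\Gamma$. So (3) and Lemma 9 give

$$W|Z|\ge\Lambda^{-8}-\eta/(2\theta)\ge\Lambda^{-8}/2.$$

Also $W|X_\rho|\le1$, because $c[X_\rho]\subseteq\mathrm{Cell}_u(c)$ for $c\in\Gamma$. Hence $Z$ is nonempty and

$$|Z|\ge|X_\rho|/(2\Lambda^8)\ge\Phi_\rho/(2\Lambda^8).$$

Each element of $Z$ is counted by $\Phi_\rho$ after the update, and none was counted before. □

**Theorem 14**　Let $L\subseteq\Sigma^n$ have an $\mathcal I$-grammar of size $s$, and let $0<\varepsilon\le1/4$ and $0<\delta<1$. Let $w_1,\dots,w_k\in L$ be arbitrary, where each word may depend on all generators output so far. Then Algorithm1 can be implemented with membership queries so that the following hold.

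- The learner and its generators run in time polynomial in $n,|\Sigma|,|\mathcal I|,s,1/\varepsilon,1/\delta$ and $k$.
- No generator outputs a word outside $L$.
- With probability at least $1-\delta$, fewer than $R=\Lambda^{16}$ updates are made, and every $w_i$ which is $\varepsilon$-missed by the current generator causes an update.

In particular, for the words of length $n$ of any CFG, the number of misses is polynomial in $n$, $|\Sigma|$, the grammar size and $1/\varepsilon$, and is independent of $k$.

**Proof :**　First consider an accurate run with ideal calls. By Lemma 12 and induction on the updates, everything stored is a flow. So all draws are well defined.

A word which causes an update has $\gamma<1-\varepsilon/2+\eta<1-\varepsilon/4$, and Lemma 13 applies. A counter is at most $|\Sigma|^n\le e^{\Lambda/4}$, so it can increase in the manner of that lemma at most $1+\Lambda^9$ times. The number of updates is therefore at most $\Lambda^6(1+\Lambda^9)<R$. In particular, the limit on updates in Fig. 1 never takes effect.

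A word which causes no update consequently has

$$\gamma(w_i)\ge1-\varepsilon/2-\eta\ge1-3\varepsilon/5.\tag{7}$$

There are $k\cdot\mathrm{poly}(\Lambda)$ estimates, each with at most $|\Sigma|^n$ arguments. Apply Hoeffding's inequality to each estimate, given an accurate past. For a suitable $M=O(\eta^{-2}(\Lambda+\log(k/\delta)))$, the run is accurate with probability at least $1-\delta/2$.

Now replace the ideal calls by the procedure of Lemma 8. This procedure evaluates stored functions but makes no further calls to flows. So the number of calls made by the learner has a polynomial bound $J$ independent of $\beta$. With $\beta=\delta/(2J)$, every accurate history keeps at least a fraction $1-\delta/2$ of its ideal probability. Hence the real run is accurate with probability at least $1-\delta$.

The generator also makes polynomially many calls. Choose its $\beta$ so that the probability of each sequence of outcomes changes by a factor within $1\pm\varepsilon/8$. If $H\ne\emptyset$, its ideal draws from $H$ all fail with probability at most $\varepsilon/8$. Thus (4) gives

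$$(1-\varepsilon/4)\frac{\gamma(w)}{|H|}\le Q(w)\le(1+\varepsilon/8)\frac{\gamma(w)}{|H|}\qquad(w\in L).\tag{8}$$

Since $H\subseteq L$, (7) and (8) show that a word which causes no update has $Q(w_i)\ge(1-\varepsilon)/|L|$.

The time bound follows from Lemmas 8 and 10. In an inaccurate run, a call which meets a coin bias above $1$ simply returns $\bot$. The validity of all outputs was noted after the description of Update. □

We next consider an analogue of the equivalence query [1]. A *coverage query* submits a generator. The teacher returns any word of $L$ which the generator $\varepsilon$-misses, or answers "yes" if there is none.

**Corollary 15**　Under the assumptions on $L,\varepsilon,\delta$ in Theorem 14, a polynomial time learner with membership and coverage queries outputs a generator and a number $\hat Z$ such that, with probability at least $1-\delta$,

$$\frac{1-\varepsilon}{|L|}\le Q(w)\le\frac{1+5\varepsilon}{|L|}\quad\text{for every }w\in L,\qquad\bigl|\hat Z-|L|\bigr|\le3\varepsilon|L|.$$

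**Proof :**　Put $k_0=\lceil\varepsilon^{-1}\ln(3R/\delta)\rceil$. Run Algorithm1 with confidence parameter $\delta/3$ and $k=R(k_0+1)$. Submit the current generator, and feed any counterexample to the algorithm.

After a "yes", run the generator $k_0$ times and feed its output words to the algorithm. As soon as one of them causes an update, return to the teacher. If none does, stop. In an accurate run there are at most $R$ coverage queries, and we abort if this number is exceeded.

The lower bound on $Q$ is the teacher's last answer. Let $F=\{w\in L:\gamma(w)<1-3\varepsilon/5\}$. By (7), every word of $F$ causes an update. So the probability of stopping in an accurate run with $Q(F)>\varepsilon$ is at most $R(1-\varepsilon)^{k_0}\le\delta/3$.

Otherwise $|F|\le\varepsilon|L|/(1-\varepsilon)$, and (4) gives

$$|H|\ge(1-3\varepsilon/5)(|L|-|F|)\ge(1-2\varepsilon)|L|.$$

The upper bound on $Q$ now follows from (8).

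Finally, an ideal draw from $H$ succeeds with probability $|H|2^{-t^*}/(b\Lambda)\ge\theta/(2\Lambda)$. Polynomially many draws, with a sufficiently small $\beta$, estimate $|H|$ within a factor $1\pm\varepsilon$ with probability at least $1-\delta/3$. This estimate is $\hat Z$. □

Random examples, as in [15], are a special case. Feed independent examples from any distribution $D$ on $L$ until $k_0$ consecutive ones cause no update. By the same stopping argument, which is the usual one from [1], the missed words then have $D$-probability at most $\varepsilon$, with probability at least $1-\delta$. No condition on rule probabilities is needed.

## 6 Conclusions

At every given length, an almost uniform generator for an arbitrary context-free language is learnable in polynomial time from membership queries and positive counterexamples. The examples need not follow any distribution. The learner produces the restricted distribution it needs, namely that of Lemma 9, by walking from a single example.

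The proof uses only Definition 1. It therefore also applies to multiple context-free grammars [11] of a fixed dimension $d$ in binary, non-deleting form, with nonempty components and single-letter terminal rules. The regions are then the unions of at most $d$ intervals.

Our hypothesis is not a grammar, it asks membership queries while it runs, and the degrees of the polynomials are large. We do not know whether the queries at generation time can be removed if a small probability of invalid output is allowed.
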